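# Iterated polynomial lookahead. Each level of nesting doubles the speed of gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial Dynamic Modification (PDM) turns a solver into a new solver, so it can be applied to its own output. We ask how much speed such nesting gives on smooth strongly convex problems with condition number $\kappa$. We allow real coefficients and require every level to converge. As $\kappa\to\infty$, the supremum of the speed-up over optimally tuned gradient descent with $m$ levels is exactly $2^m$. For nested Lookahead it is at most $1+m/2$. Nesting the single polynomial $(5\zeta^2-\zeta)/4$ gives complexity $O(\kappa^{0.855}\log(1/\varepsilon))$. On the other hand, every such nesting needs $\Omega(\kappa^{0.63})$ gradients to halve the error.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex. Gradient descent (GD) with a constant step size converges on all such problems only if the step is below $2/L$. It therefore needs on the order of $\kappa=L/\mu$ iterations to halve the error.

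Lookahead (Zhang et al. (2019)) makes $k$ steps of an inner solver and restarts from a combination of the first and last points. Beliakov (2022) introduced PDM, which combines all $k+1$ points, and studied its limit noise for positive coefficients. He observed that PDM is an operation on dynamical systems: a map $G$ is replaced by a polynomial $p(G)$.

Such an operation can be iterated. In this paper we ask: **how fast can the method $p_m(\cdots p_2(p_1(\mathrm{GD}))\cdots)$ be?** We call this method a tower of depth $m$. On quadratic functions the answer is classical, since nesting $2\zeta^2-1$ produces Chebyshev polynomials. On other functions the Hessians along a trajectory need not commute, and we will see that the Chebyshev tower fails to converge. A suitable polynomial nevertheless gains a factor arbitrarily close to two at every level, and two is optimal (Theorem 5.7). A fixed quadratic polynomial already gives polynomial acceleration (Theorem 5.9).

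The closest earlier results stop short of this.

- Pushkin and Barba (2021) nested Lookahead with convex combinations. They showed that linear convergence is preserved, possibly with a worse constant.
- Scieur et al. (2016) combine iterates with signed weights and obtain acceleration asymptotically, near the solution.
- Luner and Grimmer (2024) showed that one final extrapolation improves a lower-order term in the worst-case bound of GD.
- Liu (2026) studied periodic extrapolation, that is, one level of Lookahead with slow step $\alpha>1$. He improved the constant of GD at the same step size $\gamma$. His sufficient condition for convergence, $k(\alpha-1)<(2-\gamma L)/(\gamma L)$, keeps the effective step $\alpha\gamma$ below $2/L$.

We show that the exact threshold for the effective step is $3/L$ for one level of Lookahead, $4/L$ for one level of PDM, and $2^{m+1}/L$ for $m$ levels of PDM.

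Other mechanisms of acceleration have better exponents than our tower. Momentum gives $\kappa^{1/2}$ (Nesterov (2018)), and silver step sizes give $\kappa^{0.787}$ (Altschuler and Parrilo (2023); see Ye and Liu (2026) and Jeong and Hong (2026) for lower bounds on schedules). Our contribution is to determine what can be done by repeating a solver and combining its outputs. The general plan of gluing certificates of short blocks into a certificate of a long block comes from the work on silver step sizes.

## 2. Problem setup and assumptions

**Assumption 1.** $f\in F^2_{\mu,L}$ with $0<\mu<L$. That is, $f$ is twice continuously differentiable on $\mathbb R^n$, for some $n$, and $\mu I\preceq\nabla^2f\preceq LI$. Its minimizer is denoted by $x^*$.

**Assumption 2.** A query at $x$ returns $\nabla f(x)+\xi$. Conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

We take $\sigma=0$ everywhere except in Theorem 5.9.

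Let one iteration $G$ of a method use $N$ gradients. Its worst-case *rate of convergence* per gradient is

$$s(\mu)=\limsup_{t\to\infty}\left(\sup_{f\in F^2_{\mu,L},\ x\ne x^*}\frac{\|G^t(x)-x^*\|}{\|x-x^*\|}\right)^{1/(tN)}.$$

If the parameters of the method do not depend on $\mu$, we define its *speed* as

$$v=\liminf_{\mu\to0}\ \kappa\,(1-s(\mu)).$$

The best rate of GD is $\frac{\kappa-1}{\kappa+1}$, even with the step tuned to $\mu$. So the baseline is $v=2$.

In all lemmas and proofs we rescale $f$ so that $L=1$.

## 3. Towers of Lookahead and Polynomial Dynamic Modification

Let $p(\zeta)=\sum_{i=0}^k a_i\zeta^i$ be a real polynomial of degree $k\ge1$ with $p(1)=1$. For a map $G$ put $p(G)=\sum_i a_iG^i$, where powers mean composition. Lookahead is the case $p(\zeta)=1-\alpha+\alpha\zeta^k$.

A *tower of depth $m$* is given by a step size $\gamma$ and such polynomials $p_1,\dots,p_m$ of degrees $k_1,\dots,k_m$:

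$$G_0(x)=x-\gamma\nabla f(x),\qquad G_j=p_j(G_{j-1}).$$

The method iterates $G_m$.

```
Algorithm 1  Tower(j, x)
  if j = 0 then return x − γ(∇f(x) + ξ)
  θ_0 ← x
  for i = 1, …, k_j do
      θ_i ← Tower(j − 1, θ_{i−1})
  return Σ_i a_{j,i} θ_i        (a_{j,i} are the coefficients of p_j)
```

We require every inner solver to be a solver in its own right. A tower is **$\mu$-stable** if $G_j^t(x)\to x^*$ as $t\to\infty$ for all $j\le m$, all $f\in F^2_{\mu,L}$ and all $x$. It is **stable** if it is $\mu$-stable for every $\mu\in(0,L)$.

The cost, the total step and the effective step of a tower are

$$N=\prod_j k_j,\qquad H=\gamma\prod_j p_j'(1),\qquad \gamma_{\rm eff}=H/N.$$

On $f(x)=\mu x^2/2$ the map $G_j$ is multiplication by a number $t_j$, where $t_0=1-\gamma\mu$ and $t_j=p_j(t_{j-1})$. Hence

$$t_m=1-H\mu+O(\mu^2),\qquad\text{and so}\qquad v\le L\gamma_{\rm eff}. \tag{2}$$

If all coefficients are non-negative, then $0\le p_j'(1)\le k_j$, so a stable tower has $\gamma_{\rm eff}\le\gamma<2/L$. Any gain therefore requires negative coefficients.

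## 4. Unidimensional problem

All our restrictions on speed come from functions of one variable. We use Huber-type functions, as in Drori and Teboulle (2014), and cycles as certificates of non-convergence, as in Goujaud et al. (2023).

**Lemma 4.1.** *Let a tower be $\mu$-stable. Let $f:\mathbb R\to\mathbb R$ be symmetric about a point $c$, with all difference quotients of $f'$ in $[\mu,1]$. Then $G_j(x)\ge 2c-x$ for all $x>c$ and $j\le m$. For a stable tower this also holds with $\mu=0$.*

*Proof.* Since $p_j(1)=1$, towers commute with translations, and we may take $c=0$.

Suppose first that $f\in F^2_{\mu,1}$ with $\mu>0$. Then $G_j$ is odd and continuously differentiable. The number $G_j'(0)$ is the multiplier of $G_j$ on the quadratic $f''(0)x^2/2$, so it lies in $(-1,1)$. Thus $G_j(x)+x>0$ for small $x>0$. If $G_j(x)+x$ vanished at some $x>0$, then $x\mapsto-x\mapsto x$ would be a cycle, contradicting stability. So it is positive for all $x>0$.

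In the general case, convolve $f$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]$. If $\mu=0$, also multiply the result by $1-\varepsilon$ and add $\varepsilon x^2/2$. As $\varepsilon\to0$ the derivatives converge to $f'$ locally uniformly, so the values $G_j(x)$ converge. □

### 4.1. PDM analysis

Put $K_j=\prod_{i\le j}(2k_i-1)$, with $K_0=1$.

**Lemma 4.2.** *If a tower is $\mu$-stable and $2\mu K_m\le1$, then $t_m\ge1-2\mu K_m$.*

*Proof.* Compute $G_j(1)$ on $\mu x^2/2$. We prove two claims by induction on $j$:

- (a) all gradient queries lie in $[a,1]$, where $a=1-\mu(K_j-1)>0$;
- (b) $t_j\ge1-2\mu K_j$.

For $j=0$, claim (a) is clear.

Suppose (a) holds for $j$. Put $c=(1-\mu)a$. Define $f'(x)=x-c$ on $[c,a]$ and $f'(x)=\mu x$ for $x\ge a$, and extend $f$ symmetrically about $c$. All queries receive the same answers on $f$ as on the quadratic, so $G_j(1)=t_j$ on $f$ too. Lemma 4.1 gives

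$$t_j\ge2c-1\ge2(a-\mu)-1=1-2\mu K_j,$$

which is (b).

Now $0\le t_j<1$. The queries of $G_{j+1}(1)$ are those of $G_j(1)$ multiplied by $t_j^i$, for $0\le i<k_{j+1}$. They are at most $1$ and at least

$$1-2(k_{j+1}-1)\mu K_j-\mu(K_j-1)=1-\mu(K_{j+1}-1).$$

This is (a) for $j+1$. □

**Theorem 4.3.**

1. *Every stable tower of depth $m$ satisfies $L\gamma_{\rm eff}\le2\prod_{j=1}^m(2-1/k_j)$.*
2. *Take any $\mu$-stable tower, whose depth and parameters may depend on $\mu$. On $f=\mu x^2/2$ its iterates need at least $(\kappa/4)^{\log_32}$ gradients to halve the distance to $x^*$. Here $\log_32>0.63$.*

*Proof.* For part 1, let $\mu\to0$ in Lemma 4.2. By (2) we get $H\le2K_m$.

For part 2, $t$ iterations of $G_m$ form one more level, with polynomial $\zeta^t$. The enlarged tower is $\mu$-stable and has cost $T=tN$. We have $2k-1\le k^{\log_23}$ for all integers $k\ge1$, since equality holds at $k=1,2$ and the right side is convex. So $K_{m+1}\le T^{\log_23}$. If $T<(\kappa/4)^{\log_32}$, then $2\mu K_{m+1}<1/2$, and Lemma 4.2 gives $t_{m+1}>1/2$. □

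### 4.2. Lookahead analysis

**Theorem 4.4.** *Let a stable tower have $p_j(\zeta)=1-\alpha_j+\alpha_j\zeta^{k_j}$ for all $j$. Then $L\gamma_{\rm eff}=L\gamma\prod_j\alpha_j\le m+2$.*

*Proof.* On a quadratic we have $|t_j|<1$ and $1-t_j=\alpha_j(1-t_{j-1}^{k_j})$. So $\gamma$ and all $\alpha_j$ are positive.

Run the tower on $f_+(x)=\frac12\max(x,0)^2$. Then $G_j(x)=x$ for $x\le0$ and $G_j(x)=(1-B_j)x$ for $x>0$, where $B_0=\gamma$ and

$$B_j=\begin{cases}\alpha_jB_{j-1},&B_{j-1}\ge1,\\ \alpha_j\big(1-(1-B_{j-1})^{k_j}\big),&0<B_{j-1}<1.\end{cases}$$

In both cases $B_j\ge\alpha_jB_{j-1}>0$. Hence $B_m\ge\gamma_{\rm eff}$.

We show $B_j\le j+2$ by induction. Suppose it holds for all indices $i<j$. Then every $G_i$ with $i<j$ maps $[-j,1]$ into itself, so all queries of $G_j(1)$ lie in this interval. There $f_+$ has the same derivative as $\frac12\operatorname{dist}(x,[-j,0])^2$, which is symmetric about $-j/2$. Lemma 4.1 gives $1-B_j\ge-j-1$. □

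In particular, the Chebyshev tower, with $p_j=2\zeta^2-1$, is unstable as soon as $2^m\gamma L>m+2$.

## 5. Strongly convex case

### 5.1. Proximal reformulation

A polynomial of a gradient step is usually not a gradient step of any function. We need a weaker property that passes from one level to the next.

We first recall a standard construction (Moreau (1965)). The conjugate $f^*$ has Hessian between $I$ and $I/\mu$, so $\chi=f^*-\frac12\|\cdot\|^2$ is convex. Let $\psi=\chi^*$. This is a proper closed convex function. Since $\nabla\chi(\nabla f(x))=x-\nabla f(x)$, we have

$$\nabla f(x)\in\partial\psi\big(x-\nabla f(x)\big). \tag{3}$$

In particular $x^*$ minimizes $\psi$. Adding a constant to $f$, we may assume $\psi(x^*)=0$. For $\lambda>0$ consider the Moreau envelope

$$\psi_\lambda(x)=\min_u\Big\{\psi(u)+\frac{\|x-u\|^2}{2\lambda}\Big\}.$$

It is the conjugate of $\chi+\frac\lambda2\|\cdot\|^2$, so it is strongly convex with constant $\mu_\lambda=\mu/(1+\lambda\mu)$. Thus

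$$\frac{\mu_\lambda}2\|x-x^*\|^2\le\psi_\lambda(x)\le\frac{\|x-x^*\|^2}{2\lambda}. \tag{4}$$

The inequality $\frac{\|a+b\|^2}{\lambda+\eta}\le\frac{\|a\|^2}\lambda+\frac{\|b\|^2}\eta$ gives

$$\psi_{\lambda+\eta}(y)\le\psi_\lambda(x)+\frac{\|y-x\|^2}{2\eta}. \tag{5}$$

**Definition 5.1.** Let $H,\lambda>0$. A method $G$ is an *$(H,\lambda)$-step* if, for every $\mu$, every $f\in F^2_{\mu,1}$ and all $x,z$,

$$\|G(x)-z\|^2+2H\big(\psi_\lambda(G(x))-\psi(z)\big)\le\|x-z\|^2. \tag{6}$$

With $\psi$ in place of $\psi_\lambda$, this is the classical inequality for the proximal point method and for gradient flows (Güler (1991); Ambrosio et al. (2005)). The envelope lets an extrapolated point have a large function value, as long as some good point is nearby.

**Lemma 5.2.** *If $0<\gamma<2$, then $G_0$ is a $(\gamma,\lambda)$-step for every positive $\lambda\ge(1-\gamma)^2/(2-\gamma)$.*

*Proof.* Put $g=\nabla f(x)$, $u=x-g$ and $y=x-\gamma g$. By (3),

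$$\begin{aligned}\|y-z\|^2&=\|x-z\|^2-2\gamma\langle g,u-z\rangle-\gamma(2-\gamma)\|g\|^2\\&\le\|x-z\|^2-2\gamma(\psi(u)-\psi(z))-\gamma(2-\gamma)\|g\|^2.\end{aligned}$$

It remains to use $\psi_\lambda(y)\le\psi(u)+\|y-u\|^2/(2\lambda)$ and $y-u=(1-\gamma)g$. □

For an $(H,\lambda)$-step we write $M=\psi_\lambda$ and $\rho=\lambda/H$.

**Lemma 5.3.** *Let $G$ be an $(H,\lambda)$-step, $y=G(x)$ and $D=y-x$. Then for all $z$,*

$$\|y-z\|^2+2H\big(M(y)-M(z)\big)\le\|x-z\|^2+\rho\|D\|^2. \tag{7}$$

*Moreover,*

$$\|D\|^2\le8(1+\rho)^2H\big(M(x)-M(y)\big). \tag{8}$$

*Proof.* Let $u$ attain the minimum defining $M(z)$. Inequality (6) at the point $u$ reads

$$\|y-z\|^2-\|x-z\|^2+2\langle D,z-u\rangle+\frac{\|z-u\|^2}\rho+2H\big(M(y)-M(z)\big)\le0.$$

The third and fourth terms sum to at least $-\rho\|D\|^2$. This proves (7).

Now let $u$ attain the minimum defining $M(x)$, and put $\delta=M(x)-M(y)$. Inequality (6) at $u$ and the bound $M(y)\le\psi(u)+\|y-u\|^2/(2\lambda)$ give, respectively,

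$$\|y-u\|^2-\|x-u\|^2+\frac{\|x-u\|^2}\rho\le2H\delta,\qquad \|x-u\|^2-\|y-u\|^2\le2\rho H\delta.$$

Their sum shows that $\|x-u\|^2\le2\rho(1+\rho)H\delta$, so $\delta\ge0$. The first one then gives $\|y-u\|^2\le2(1+\rho)^2H\delta$. The triangle inequality yields (8). □

The next lemma shows that such steps lose nothing in (2).

**Lemma 5.4.** *Every $(H,\lambda)$-step satisfies*

$$(1+H\mu_\lambda)\|G(x)-x^*\|^2\le\|x-x^*\|^2. \tag{9}$$

*If it uses $N$ gradients, then $s(\mu)\le1-\frac HN\mu+O(\mu^{3/2})$ as $\mu\to0$.*

*Proof.* For (9), take $z=x^*$ in (6) and use (4).

For the second claim let $x^*=0$, $y=G(x)$ and $D=y-x$. Put $\tau=\sqrt{8(1+\rho)^3H\mu}$, and take $\mu$ so small that $\tau<1$. For $z=(1-\tau)y$ we have

$$\|y-z\|^2-\|x-z\|^2=\tau(\|y\|^2-\|x\|^2)-(1-\tau)\|D\|^2.$$

Strong convexity gives

$$M(y)-M(z)\ge\tau M(y)+\frac{\mu_\lambda}2\tau(1-\tau)\|y\|^2.$$

Substitute both into (7), divide by $\tau$ and apply (8):

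$$\|y\|^2-\|x\|^2+2HM(y)+(1-\tau)H\mu_\lambda\|y\|^2\le\frac{1+\rho}\tau\|D\|^2\le\frac\tau\mu\big(M(x)-M(y)\big).$$

By (4), $2M(y)\ge2\tau M(y)+(1-\tau)\mu_\lambda\|y\|^2$. Since $\mu_\lambda\le\mu$, the function $V(x)=\|x\|^2+\frac\tau\mu M(x)$ satisfies

$$\big(1+2(1-\tau)H\mu_\lambda\big)V(y)\le V(x).$$

Also $\|x\|^2\le V(x)\le\big(1+\frac\tau{2\lambda\mu}\big)\|x\|^2$, uniformly in $f$. Hence

$$s(\mu)^N\le\big(1+2(1-\tau)H\mu_\lambda\big)^{-1/2}=1-H\mu+O(\mu^{3/2}).\qquad\square$$

### 5.2. PDM analysis

A gradient flow that moves a distance $d$ in time $T$ lowers its function by at least $d^2/T$. A long run of any $(H,\lambda)$-step recovers this bound with almost the sharp constant, however large $\rho$ is.

**Lemma 5.5.** *Let $G$ be an $(H,\lambda)$-step. Then $G^\ell$ is an $(\ell H,\lambda)$-step. For every $\varepsilon>0$ and all sufficiently large $\ell$, depending only on $\rho$ and $\varepsilon$,*

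$$\ell H\big(M(x)-M(G^\ell(x))\big)\ge(1-\varepsilon)\|G^\ell(x)-x\|^2.$$

*Proof.* Put $x_r=G^r(x)$ and $\delta_r=M(x_{r-1})-M(x_r)$. By (8), $\delta_r\ge0$. The first claim follows by summing (6) along the trajectory and using $M(x_r)\ge M(x_\ell)$.

For $0\le a<b\le\ell$, sum (7) with $z=x_a$ over the steps from $x_a$ to $x_b$. By (8), with $C=8\rho(1+\rho)^2$,

$$\|x_b-x_a\|^2\le H\sum_{r=a+1}^b\big(2(b-r+1)+C\big)\delta_r.$$

Fix a positive integer $w$. Apply this bound to the windows $a=\max(i-w,0)$, $b=\min(i,\ell)$, for $i=1,\dots,\ell+w-1$. Step $r$ belongs to exactly $w$ windows, namely $i=r,\dots,r+w-1$, and in them $b-r+1\le i-r+1$. In particular the vectors $x_b-x_a$ sum to $w(x_\ell-x_0)$. By the Cauchy–Schwarz inequality,

$$\frac{w^2}{\ell+w-1}\|x_\ell-x_0\|^2\le Hw(w+1+C)\big(M(x_0)-M(x_\ell)\big).$$

With $w=\lceil\sqrt\ell\,\rceil$, the factor $\frac{\ell w}{(\ell+w-1)(w+1+C)}$ tends to $1$. □

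This descent will pay for the extrapolation. For $k\ge2$ and $0\le j\le k$ define

$$W_j=\frac{2kj}{2k-j+1},\qquad W=W_k=\frac{2k^2}{k+1}.$$

For $1\le j\le k$ put $h_j=W_j-W_{j-1}$, and let

$$q_k(\zeta)=1+\sum_{j=1}^kh_j(\zeta^j-\zeta^{j-1}).$$

Then $q_k$ has degree $k$, with $q_k(1)=1$ and $q_k'(1)=W$.

**Lemma 5.6.** *Let $G$ be an $(H,\lambda)$-step such that, for all $f$ and $x$,*

$$H\big(M(x)-M(G(x))\big)\ge\Big(1-\frac1{8k}\Big)\|G(x)-x\|^2. \tag{10}$$

*Then $q_k(G)$ is a $(WH,\ \lambda+2kWH)$-step.*

*Proof.* Put $b_j=h_j-1$. Direct computation gives

$$h_j(2k-j+1)=\frac{2k(2k+1)}{2k-j+2}=2k+W_{j-1}.$$

Therefore

$$b_j(2k-j+1)=W_{j-1}+j-1. \tag{11}$$

In particular $b_j\ge0$ and $W_{j-1}\le2kb_j$.

Let $x_j=G^j(x)$ and $D_j=x_j-x_{j-1}$. The output of $q_k(G)$ is

$$y=x+\sum_jh_jD_j=x_k+\sum_jb_jD_j.$$

Expanding the squares gives

$$\|y-z\|^2-\|x-z\|^2=\sum_jh_j\big(\|x_j-z\|^2-\|x_{j-1}-z\|^2\big)+R, \tag{12}$$

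where

$$R=\sum_jh_jb_j\|D_j\|^2+2\sum_{i<j}b_ih_j\langle D_i,D_j\rangle.$$

We bound the two parts of (12) separately.

From $2\langle D_i,D_j\rangle\le\|D_i\|^2+\|D_j\|^2$ we get $R\le\sum_jr_j\|D_j\|^2$, where

$$\begin{aligned}r_j&=h_j(W_{j-1}-j+1)+b_j(W-W_{j-1})\\&=W_{j-1}-j+1+b_j(W-j+1)\\&=2W_{j-1}-(2k-W)b_j\ \le\ 2W_{j-1}-b_j.\end{aligned}$$

The last line uses (11) and $2k-W=\frac{2k}{k+1}\ge1$.

By (6), the sum in (12) is at most $-2H\sum_jh_j\big(M(x_j)-\psi(z)\big)$. Summation by parts, (10) and $W_{j-1}\le 2kb_j$ give

$$\begin{aligned}2H\sum_jh_jM(x_j)&=2HWM(x_k)+2H\sum_jW_{j-1}\big(M(x_{j-1})-M(x_j)\big)\\&\ge2HWM(x_k)+\sum_j\Big(2W_{j-1}-\frac{b_j}2\Big)\|D_j\|^2.\end{aligned}$$

Combining the two bounds,

$$\|y-z\|^2+2HW\big(M(x_k)-\psi(z)\big)+\frac12\sum_jb_j\|D_j\|^2\le\|x-z\|^2.$$

Since $\sum_jb_j=W-k\le k$, the last term on the left is at least $\|y-x_k\|^2/(2k)$. Now apply (5) with $\eta=2kWH$. □

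We can now prove the main result.

**Theorem 5.7.** *For every $m\ge0$, over all stable towers of depth $m$,*

$$\sup v=\sup L\gamma_{\rm eff}=2^{m+1}.$$

*More precisely, for every $\gamma\in(0,2/L)$ and $k\ge2$ there are integers $\ell_1,\dots,\ell_m$, independent of $\mu$ and of the dimension, such that the tower with $p_j(\zeta)=q_k(\zeta^{\ell_j})$ is stable and has rate*

$$s(\mu)=1-\Big(\frac{2k}{k+1}\Big)^m\gamma\mu+O(\mu^{3/2}).$$

*Proof.* The upper bound follows from (2) and Theorem 4.3.

By Lemma 5.2, $G_0$ is a $(\gamma,\lambda_0)$-step for some $\lambda_0$. Suppose $G_{j-1}$ is an $(H_{j-1},\lambda_{j-1})$-step. By Lemma 5.5 we can choose $\ell_j$ so that $G_{j-1}^{\ell_j}$ is an $(\ell_jH_{j-1},\lambda_{j-1})$-step satisfying (10). By Lemma 5.6, $G_j=q_k(G_{j-1}^{\ell_j})$ is an $(H_j,\lambda_j)$-step with

$$H_j=W\ell_jH_{j-1}=p_j'(1)H_{j-1}.$$

The cost is multiplied by $k\ell_j$, so the effective step is multiplied by $W/k=\frac{2k}{k+1}$.

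Every level converges by (9). The rate follows from Lemma 5.4 and the expansion of $t_m$ in (2). Finally let $\gamma\to2$ and $k\to\infty$. □

### 5.3. A tower of one quadratic polynomial

The polynomials above have large degrees. To get the most from a given number of gradients, we use short levels with a smaller gain. Put

$$p(\zeta)=\frac{5\zeta^2-\zeta}4.$$

This level calls the inner solver twice and lengthens the second displacement by a quarter.

**Lemma 5.8.** *If $G$ is an $(H,H/3)$-step, then $p(G)$ is an $(H',H'/3)$-step with $H'=\frac94H$.*

*Proof.* Let $x_1=G(x)$, $x_2=G(x_1)$ and $D=x_2-x_1$. The output is $y=x_2+D/4$. We use (6) for both calls, and (7) with $z=x_1$ for the second call:

$$\begin{aligned}\|x_1-z\|^2+2H\big(M(x_1)-\psi(z)\big)&\le\|x-z\|^2,\\ \|x_2-z\|^2+2H\big(M(x_2)-\psi(z)\big)&\le\|x_1-z\|^2,\\ \tfrac23\|D\|^2+2H\big(M(x_2)-M(x_1)\big)&\le0.\end{aligned} \tag{13}$$

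Add these with weights $1,\frac54,1$, and use the identity

$$\|y-z\|^2=\tfrac54\|x_2-z\|^2-\tfrac14\|x_1-z\|^2+\tfrac5{16}\|D\|^2.$$

We obtain

$$\|y-z\|^2+2H'\big(M(x_2)-\psi(z)\big)+\tfrac{17}{48}\|D\|^2\le\|x-z\|^2.$$

By (5) with $\eta=(H'-H)/3=5H/12$,

$$2H'\psi_{H'/3}(y)\le2H'M(x_2)+\tfrac{27}{80}\|D\|^2.$$

Since $\frac{27}{80}<\frac{17}{48}$, the lemma follows. □

**Theorem 5.9.** *Take $\gamma=\frac3{2L}$ and $p_1=\dots=p_m=p$. With exact gradients this tower is stable for every $m$, and its speed is $\frac32(9/8)^m$.*

*For $m=\lceil\log_{9/4}\kappa\rceil$, one iteration uses fewer than $2\kappa^{0.855}$ gradients. Under Assumptions 1 and 2 it satisfies*

$$\mathbb E\|G_m(x)-x^*\|^2\le\frac12\|x-x^*\|^2+15\,\kappa^{1.454}\frac{\sigma^2}{L^2}.$$

*So for $\sigma=0$, relative accuracy $\varepsilon$ takes $O(\kappa^{0.855}\log(1/\varepsilon))$ gradients. For $\sigma>0$, the limit noise is at most $30\kappa^{1.454}\sigma^2/L^2$.*

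*Proof.* By Lemma 5.2, $G_0$ is a $(\frac32,\frac12)$-step. By Lemma 5.8, $G_j$ is an $(H_j,H_j/3)$-step with $H_j=\frac32(9/4)^j$. Its cost is $2^j$. Lemma 5.4 and (2) give stability and the speed.

In the presence of noise we claim that

$$\mathbb E\Big[\|G_j(x)-z\|^2+2H_j\big(\psi_{H_j/3}(G_j(x))-\psi(z)\big)\Big]\le\|x-z\|^2+9\Big(\frac{13}4\Big)^j\sigma^2. \tag{14}$$

Here $x$ and $z$ are determined before the call, and the expectation is conditional on the history up to the call. The iterates are square integrable because $\nabla f$ is Lipschitz, so the envelope terms are integrable by (4).

For $j=0$, repeat the proof of Lemma 5.2. Noise adds at most $\gamma^2\sigma^2$ to each of $\mathbb E\|y-z\|^2$ and $\mathbb E\|y-u\|^2$. The total extra term is $\gamma^2(1+\gamma/\lambda)\sigma^2=9\sigma^2$.

For the induction step, note that each line of (13) comes from one use of (6) at a point known before the corresponding call. For the third line, this point is the minimizer defining $M(x_1)$. All other steps in the proofs of (7) and Lemma 5.8 hold for each realization of the noise. So the noise term is multiplied by $1+\frac54+1=\frac{13}4$, which proves (14).

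For the stated $m$ we have $H_m\mu\ge\frac32$, and hence $H_m\mu_{H_m/3}\ge1$. Taking $z=x^*$ in (14) and using (4),

$$2\,\mathbb E\|G_m(x)-x^*\|^2\le\|x-x^*\|^2+9(13/4)^m\sigma^2.$$

It remains to use $m<1+\log_{9/4}\kappa$, $\log_{9/4}2<0.855$ and $\log_{9/4}(13/4)<1.454$. □

### 5.4. Lookahead analysis

For one level, the bound of Theorem 4.4 is exact.

**Theorem 5.10.** *Let $0<\gamma<2/L$ and $1<\alpha<3/2$. Then one level of Lookahead is stable for all sufficiently large $k$. Hence the supremum of its effective step is $3/L$.*

*Proof.* By Lemmas 5.2 and 5.5, $G=G_0^k$ is an $(H,\lambda)$-step with $H=k\gamma$ and $\lambda$ independent of $k$. Choose $k$ so large that $\rho<3-2\alpha$.

Let $\phi_t$ be the Lookahead iterates, and put $y_t=G(\phi_t)$ and $D_t=y_t-\phi_t$. Then $\phi_t-y_{t-1}=(\alpha-1)D_{t-1}$. Inequality (7) with $z=y_{t-1}$ becomes

$$(1-\rho)\|D_t\|^2+2(\alpha-1)\langle D_t,D_{t-1}\rangle\le2H\big(M(y_{t-1})-M(y_t)\big).$$

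Summing over $t$ gives

$$(3-2\alpha-\rho)\sum_{t\ge1}\|D_t\|^2\le2HM(y_0)+(\alpha-1)\|D_0\|^2,$$

so $D_t\to0$. By (9), $\|D_t\|\ge\big(1-(1+H\mu_\lambda)^{-1/2}\big)\|\phi_t-x^*\|$. Hence $\phi_t\to x^*$. □

### 5.5. Summary

The supremum of $L\gamma_{\rm eff}$ over stable towers is as follows.

| Polynomials | Depth $1$ | Depth $m$ |
|---|---|---|
| Non-negative coefficients | $2$ | $2$ |
| Lookahead with real $\alpha$ | $3$ | at most $m+2$ |
| PDM with real coefficients | $4$ | $2^{m+1}$ |

## 6. Conclusion

We determined the exact worst-case value of nesting PDM over gradient descent: a factor of two per level. The intermediate fast weights are essential, since Lookahead discards them and its speed grows at most linearly with depth. At logarithmic depth, one fixed quadratic polynomial gives global polynomial acceleration.

Two questions remain open. The best complexity exponent of a tower lies between $\log_32\approx0.631$ and $\log_{9/4}2\approx0.855$, and we do not know its value. Also, the restrictions of Section 4 assume that every level converges, so they do not cover towers whose outer level stabilizes a divergent inner one.
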